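\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A Short Proof that Linear Contracts Are Near-Optimal\\ for Delegated Data Collection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm that outsources data collection can pay its provider in proportion to the test accuracy of the resulting model. Ananthakrishnan, Bates, Jordan and Haghtalab proved that, when samples are cheap enough, such a contract secures a $1-1/e$ fraction of the first-best utility, even if the best achievable accuracy is unknown. We give a short proof of their theorem that solves neither the first-best problem nor the agent's problem. It rests on a one-line comparison between the agent's choice and an arbitrary sample size. The same comparison recovers their guarantee for a known optimal error, and shows that the contract need not depend on the rate at which the error decays.
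\end{abstract}

\section{Introduction}

The party that needs a predictive model is often not the party that gathers the training data. \citet{abjh} study this arrangement as a problem in contract theory. A principal announces a payment rule, and an agent responds by deciding how many samples to collect. The principal is missing two pieces of information:
\begin{itemize}
\item \emph{Hidden action.} She does not see the sample size, only a noisy test score.
\item \emph{Hidden state.} She does not know the lowest error attainable on her task.
\end{itemize}

Their main theorem says that a single linear contract handles both difficulties and loses at most a $1/e$ fraction of what a fully informed principal would earn. It is proved by calculating both utilities in closed form and observing that, at one particular slope, the two formulas share a factor. \emph{Can the guarantee be seen without calculating either utility, and where does that slope come from?}

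\subsection{Our results}

\paragraph{A short proof.}
We prove the main theorem of \citet{abjh} with the same contract, hypotheses and constant (Theorem~\ref{thm:main}). The key fact is that the accuracy the agent delivers is at least the surplus of \emph{every} sample size, so there is no need to find the best one. This reduces to maximizing $(y-y^{p+1})/p$ over $y>0$, where $p$ is the decay rate of the error. The maximum value is exactly the share that the contract gives to the agent.

The earlier proof is also elementary, but the part needed for this theorem passes through five closed forms: the first-best sample size, the first-best utility, the agent's response, and each party's utility at that response. It then solves for the slope at which the agent breaks even, and obtains $1-1/e$ from monotonicity in $p$ and a limit. Our proof uses none of these five formulas. Participation is checked at a single sample size, and the constant comes from $\ln z\le z-1$.

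\paragraph{Beyond the main theorem.}
Section~\ref{sec:ext}, which the main proof does not use, gives two further consequences. The guarantee of \citet{abjh} for a known optimal error follows by adding two inequalities. Also, the fixed share $1/e$ works for every accuracy curve that is concave in the logarithm of the sample size, provided the agent participates.

\subsection{Related work}

The closest work is \citet{abjh}, whose proof (Appendix~A.1 of the arXiv version) is the only earlier one we know. The model, the contract and the theorem are theirs. So are the observations that only the mean test accuracy matters and that the principal's utility is an exact multiple of the first-best utility. Our contribution is the argument. \citet{saig} study a related model of delegated learning through threshold contracts.

Linear contracts are compared with the first-best benchmark by \citet{balmaceda} and \citet{dutting} for finitely many actions, and by \citet{alon} for agents with private costs. \citet{zuo} obtains exact ratios for homogeneous rewards and costs by relating the solutions of two first-order conditions. The accuracy curve here is not homogeneous.

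Our method is borrowed from the analysis of selfish routing. \citet{correa} compare an equilibrium with an arbitrary flow, using only the equilibrium condition and a one-variable maximization. Even the constant has a counterpart there: $\max_{y>0}(y-y^{p+1})$ determines the price of anarchy for polynomial latencies of degree $p$ \citep{roughgarden}. No result from any of these papers is needed below.

\section{Model}

We use the model of \citet{abjh}, with parameters $\theta\in[0,1)$ and $d,p,\alpha,\beta>0$.

\paragraph{Utilities.}
The agent chooses a real sample size $n>0$. The true accuracy of his classifier and its test accuracy both have mean
\[
a(n)=1-\theta-dn^{-p},
\]
where $\theta$ is the optimal error. If the expected payment is $t$, the principal's expected utility is $a(n)-\beta t$ and the agent's is $t-\alpha n$. The agent maximizes his expected utility, and participates if the maximum is nonnegative.

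\paragraph{First-best contracts.}
A fully informed principal can demand any sample size $n$, and need only reimburse its cost $\alpha n$. The first-best utility is therefore the largest \emph{surplus},
\[
U^*=\max_{n>0}\,\bigl(a(n)-\alpha\beta n\bigr).
\]

\paragraph{Linear contracts.}
The linear contract with slope $c>0$ pays $c$ times the test accuracy. Whatever the noise, the agent's expected utility is $c\,a(n)-\alpha n$. This function is strictly concave and tends to $-\infty$ at both ends of $(0,\infty)$. It thus has a unique maximizer $m$, characterized by the first-order condition
\begin{equation}\label{eq:foc}
dm^{-p}=\frac{\alpha m}{cp}.
\end{equation}
If the agent participates, the principal's expected utility is $(1-\beta c)\,a(m)$.

\section{Optimality of Linear Contracts}\label{sec:main}

Write $\lambda=(p+1)^{-(p+1)/p}$. We first bound the accuracy that any other sample size could add to the agent's choice.

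\begin{proposition}[Comparison with an arbitrary sample size]\label{prop:key}
Let $m$ be the agent's best sample size under a slope $c>0$. For every $n>0$,
\[
a(n)-a(m)\le \lambda\,\frac{\alpha n}{c}.
\]
\end{proposition}

\begin{proof}
Put $y=m/n$. By \eqref{eq:foc},
\[
a(n)-a(m)=dm^{-p}(1-y^p)=\frac{\alpha n}{c}\cdot\frac{y-y^{p+1}}{p}.
\]
The last fraction is concave in $y$ and stationary at $y^p=1/(p+1)$, where it equals $y/(p+1)=\lambda$.
\end{proof}

This suggests the slope $c=\lambda/\beta$, which makes the right side equal to the first-best cost $\alpha\beta n$.

\begin{theorem}[Main result; Theorem~1 of \citealp{abjh}]\label{thm:main}
Let $d,p,\beta>0$ and $0\le\theta<\bar\theta<1$, and suppose that
\[
0<\alpha\le\frac{p}{\beta d^{1/p}}\left(\frac{1-\bar\theta}{(p+1)^2}\right)^{\frac{p+1}{p}}.
\]
Under the linear contract $\bar c=\lambda/\beta$, the agent participates and the principal's expected utility is at least $(1-1/e)\,U^*$.
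\end{theorem}

\begin{proof}
\emph{Participation.} Let $\delta=(1-\theta)/(p+1)$ and $n_0=(d/\delta)^{1/p}$, so that $a(n_0)=p\delta$. Since $\theta<\bar\theta$,
\[
\alpha<\frac{p}{\beta d^{1/p}}\left(\frac{\delta}{p+1}\right)^{\frac{p+1}{p}}=\frac{\bar c\,a(n_0)}{n_0}.
\]
The agent thus makes a profit at $n_0$, and hence at his best choice $m$. In particular, $a(m)>0$.

\emph{Utility.} Proposition~\ref{prop:key} with $c=\bar c$ says that $a(m)\ge a(n)-\alpha\beta n$ for every $n$, so $a(m)\ge U^*$. The principal's utility is $(1-\lambda)\,a(m)$. Finally $\lambda\le1/e$, because $\ln z\le z-1$ gives
$\ln\lambda=\frac{p+1}{p}\ln\frac1{p+1}\le-1$.
\end{proof}

\begin{remark}[Exact ratio]
Proposition~\ref{prop:key} is an equality at $n=(p+1)^{1/p}m$. Hence $a(m)=U^*$ under $\bar c$, and the principal gets exactly $(1-\lambda)U^*$. This is the finer ratio found by \citet{abjh}. As in their work, only means are used, so one test point is enough.
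\end{remark}

\section{Extensions}\label{sec:ext}

The proofs of the next two statements are in Appendix~\ref{app}.

\subsection{Known optimal error}

When samples are expensive, the agent may refuse $\bar c$. A principal who knows $\theta$ and the other parameters can raise the slope until the sample size $n_0$ from the proof above breaks even. That slope is
\[
c_0=\frac{\alpha n_0}{a(n_0)}=\frac{\alpha d^{1/p}}{p}\left(\frac{p+1}{1-\theta}\right)^{\frac{p+1}{p}}.
\]

\begin{proposition}[Proposition~2 of \citealp{abjh}]\label{prop:known}
For any parameters with $U^*\ge0$, the linear contract $\max(\bar c,c_0)$ gives the principal expected utility at least $(1-\lambda)U^*$.
\end{proposition}

The condition $U^*\ge0$ is left implicit in the original statement. When it fails, every contract that the agent accepts yields at most $U^*<0$, and the principal should not delegate.

\subsection{Unknown decay rate}

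Proposition~\ref{prop:key} does not need an exact power law, only that marginal accuracy falls at least as fast as it does for one. Let $\lambda_q=(q+1)^{-(q+1)/q}$ for $q>0$, and let $\lambda_0=1/e$.

\begin{proposition}[General accuracy curves]\label{prop:general}
Let $q\ge0$, and let $a$ be any continuously differentiable accuracy curve on $(0,\infty)$ for which $n^{q+1}a'(n)$ is nonincreasing. Suppose the agent accepts the slope $\lambda_q/\beta$ and picks a best sample size $m>0$. Then the principal's expected utility is at least $(1-\lambda_q)\sup_{n>0}\bigl(a(n)-\alpha\beta n\bigr)$.
\end{proposition}

For $q=0$ the hypothesis is concavity in $\ln n$. It holds for every curve $1-\theta-\sum_{i=1}^k d_in^{-p_i}$ with $d_i,p_i>0$. In the setting of Theorem~\ref{thm:main}, the agent accepts $\bar c$ and therefore also the larger slope $1/(e\beta)$. So the guarantee $1-1/e$ is achieved by a contract that depends on $\beta$ alone.

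\section{Conclusions}

The guarantee has a simple explanation. A share of at most $1/e$ already induces an accuracy as large as the entire first-best surplus, and the principal keeps the remaining share. The first-order condition is enough to see this, and the assumption on the sampling cost serves only to make the agent participate.

\appendix
\section{Omitted proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:known}}

\begin{proof}
If $c_0\le\bar c$, then $n_0$ gives the agent nonnegative utility under $\bar c$, so he participates. By Proposition~\ref{prop:key}, the principal gets $(1-\lambda)a(m)\ge(1-\lambda)U^*$.

Otherwise the slope is $c_0$, and $s=\beta c_0>\lambda$. Since $\alpha n_0=c_0p\delta$ and $\delta=dn_0^{-p}$, the point $n_0$ satisfies \eqref{eq:foc}. So $m=n_0$, and the agent participates with maximum utility zero. This fact and Proposition~\ref{prop:key} give, for every $n>0$,
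\[
a(n)-\frac{\alpha n}{c_0}\le0
\qquad\text{and}\qquad
a(n)-\lambda\frac{\alpha n}{c_0}\le a(m).
\]
As $U^*\ge0$, some $n$ has $\alpha\beta n\le a(n)$, and the first inequality then forces $s\le1$. Adding the two inequalities with weights $s-\lambda$ and $1-s$ yields
\[
(1-\lambda)\bigl(a(n)-\alpha\beta n\bigr)\le(1-s)\,a(m)
\]
for every $n$. The right side is the principal's utility.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:general}}

\begin{proof}
Let $c=\lambda_q/\beta$. The first-order condition is $a'(m)=\alpha/c$. By monotonicity, $a'(x)\le(\alpha/c)(m/x)^{q+1}$ for $x\ge m$, and the reverse inequality holds for $x\le m$. So, whichever side of $m$ the point $n$ lies on,
\[
a(n)-a(m)\le\frac{\alpha}{c}\int_m^n\Bigl(\frac mx\Bigr)^{q+1}dx.
\]
With $y=m/n$, the integral equals $n(y-y^{q+1})/q$ if $q>0$, and $ny\ln(1/y)$ if $q=0$. The former is at most $n\lambda_q$, as in Proposition~\ref{prop:key}. The latter is at most $n/e$, since $y\ln(1/y)$ is largest at $y=1/e$. Hence $a(m)\ge a(n)-\alpha\beta n$ for every $n$, and the principal's utility is $(1-\lambda_q)\,a(m)$.
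\end{proof}

\end{document}
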